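\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\hhmu}{\hat{\hat\mu}_n}
\newcommand{\hhnu}{\hat{\hat\nu}_n}
\DeclareMathOperator{\wass}{W}
\DeclareMathOperator{\gssw}{G_\sigma SW}
\DeclareMathOperator{\hatgssw}{\hat{G}_\sigma SW}

\title{A Short Proof of the Sample Complexity of the\\
Gaussian-Smoothed Sliced Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

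\begin{document}
\maketitle

\begin{abstract}
The Gaussian-smoothed sliced Wasserstein distance compares distributions through
noisy one-dimensional projections. The main result of Alaya, Rakotomamonjy,
B\'erar and Gasso bounds the expected $p$-th power error of its double empirical
version by $\Xi/\sqrt n+\Upsilon\log n/n$, with an explicit $\Xi$. Their argument
treats the two sampling stages separately. We give a one-page proof that treats
them together and quotes no convergence theorem. It uses the quantile coupling,
the variance of a binomial variable and a Gaussian tail bound. Under the same
assumption, and for every $p\ge1$, it gives a smaller constant and no logarithmic
term. We also correct the power of the noise level in $\Xi$, with which the
printed bound fails for small noise.
\end{abstract}

\section{Introduction}

Sliced Wasserstein distances are a popular way of comparing high-dimensional
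distributions, since they are computed by sorting and their empirical convergence
rates do not depend on the dimension \citep{nadjahi}. To make the comparison
differentially private, \citet{rr} add Gaussian noise to each projected data
point. The quantity computed in practice is then random through both the data and
the noise.

\citet{alaya} formalize this with the \emph{double empirical distribution}
$\hhmu$. Their main result, the first proposition of their Section~3.2.2, is an
explicit bound of order $n^{-1/2}$ on its expected transport cost to the smoothed
projection of the true distribution. We reprove it from the following observation.
A projected data point plus its noise is one draw from the smoothed projection.
So, as long as one does not condition on the data, $\hhmu$ is an ordinary
empirical measure on the line.

\paragraph{Comparison with previous works.}
\citet{alaya} condition on the data, insert a Gaussian mixture, and bound two
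terms. The first needs the multiscale theorem of \citet{fg} and hypergeometric
formulas for the moments of the mixture. The second needs a weighted total
variation inequality and a weighted $L^2$ estimate on densities, following
\citet{goldfeld} and \citet{nietert}. The proof below uses neither the
decomposition nor any of these four tools. The empirical measure of a direct
sample from the smoothed projection does appear in a remark of
\citet[Section~3.2.1]{alaya}, who set it aside as intractable. It has the same law
as $\hhmu$.

Once this is noticed, the order $n^{-1/2}$ can be quoted from general results such
as that of \citet{fg}, whose theorem is applied to sliced distances by
\citet{nadjahi}, \citet{rabg} and \citet{tran}. Doing so leaves the work inside
the citation and does not give the constant $\Xi$. The closest earlier argument is
the one-dimensional one of \citet[Section~7]{bl}, which combines an inequality of
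\citet{ebralidze} with the binomial variance; see also \citet{dfm} and \citet{dm}.
Steps~1 and~2 of our proof are that argument, written out in full, and we claim no
novelty for them. Our contribution is to apply it directly to $\hhmu$, together
with a tail estimate that handles data and noise at once and recovers the theorem
with its constant.

\paragraph{Layout of the paper.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:theory} states the
bound and relates it to the original statement, and Section~\ref{sec:conclu}
concludes. The proofs are in Appendix~\ref{sec:proofs}, and that of the main
result is wholly contained in Appendix~\ref{sec:mainproof}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $u_d$ for the uniform probability on
the unit sphere $\sph$ of $\R^d$, and $\cN_\sigma=\cN(0,\sigma^2)$. For a
probability measure $\mu$ and $X\sim\mu$, let $M_q(\mu)=\E\|X\|^q$ and let
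$\mathcal R_\bu\mu$ be the law of $\bu^\top X$. The quantile function of a
distribution function $F$ is $F^{-1}(v)=\inf\{t:F(t)\ge v\}$, for $0<v<1$. It
satisfies
\begin{equation}\label{eq:quantile}
F^{-1}(v)\le t\iff v\le F(t),
\end{equation}
so $F^{-1}(V)$ has distribution function $F$ when $V$ is uniform on $(0,1)$.

\paragraph{Gaussian-smoothed sliced Wasserstein distance.}
For $p\ge1$ and laws $\alpha,\beta$ on $\R$, the cost $\wass_p^p(\alpha,\beta)$ is
the infimum of $\E|S-T|^p$ over all couplings of $S\sim\alpha$ and $T\sim\beta$.

\begin{definition}
For $\sigma>0$ and laws $\mu,\nu$ on $\R^d$ with finite $p$-th moments,
\[
\gssw^p(\mu,\nu)\triangleq\int_{\sph}
\wass_p^p(\mathcal R_\bu\mu*\cN_\sigma,\mathcal R_\bu\nu*\cN_\sigma)\diff u_d(\bu).
\]
\end{definition}
Here and below, the same symbol without the superscript $p$ denotes the $p$-th root.

\section{Theoretical properties}\label{sec:theory}

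\subsection{Double empirical divergence}

Let $X_1,\dots,X_n\sim\mu$ and $Z_1,\dots,Z_n\sim\cN_\sigma$ be independent, and
let $\hat\mu_n=\frac1n\sum_i\delta_{X_i}$. Expectations are over both the data and
the noise.

\begin{definition}[\citealp{alaya}]\label{def:double}
For $\bu\in\sph$, put $T_i=\bu^\top X_i+Z_i$ and
$\hhmu=\frac1n\sum_{i=1}^n\delta_{T_i}$, and build $\hhnu$ from $\nu$ in the same
way. Then
\begin{align*}
\hatgssw^p(\hat\mu_n,\mu)&\triangleq\int_{\sph}
 \wass_p^p(\hhmu,\mathcal R_\bu\mu*\cN_\sigma)\diff u_d(\bu),\\
\hatgssw^p(\hat\mu_n,\hat\nu_n)&\triangleq\int_{\sph}
 \wass_p^p(\hhmu,\hhnu)\diff u_d(\bu).
\end{align*}
\end{definition}

\subsection{Sample complexity of \texorpdfstring{$\gssw^p$}{GSW}}

\begin{proposition}\label{prop:main}
Let $\sigma>0$, $p\ge1$, $\vartheta>\sqrt2$ and $s=\sigma\vartheta$. Suppose that
$X\sim\mu$ satisfies
\[
I_\mu\triangleq\int_0^\infty e^{2\xi^2/s^2}\,\Prob[\|X\|>\xi]\diff\xi<\infty .
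\]
Then, for every $n\ge1$,
\[
\E[\hatgssw^p(\hat\mu_n,\mu)]\le\frac{B_\mu}{\sqrt n},
\qquad
B_\mu\triangleq(4s)^p\,\Gamma\Big(1+\frac p2\Big)\sqrt{\frac{s+I_\mu}{2s}} .
\]
Moreover $B_\mu\le8^{-1/4}\,\Xi_\mu$, where
\[
\Xi_\mu\triangleq\frac{2^{\frac{5p}2-\frac54}}{\sqrt\pi}\,
\sigma^{p-\frac12}\vartheta^{p+1}\sqrt{\Gamma\big(p+\tfrac12\big)}\,
\Big(\sqrt{\frac{4\pi\sigma^2\vartheta^2}{\vartheta^2-2}}+4I_\mu\Big)^{\frac12}.
\]
\end{proposition}

The idea is to match equal quantiles. The mass that crosses a point $t$ is then
the error of the empirical distribution function at $t$. This is a binomial
fluctuation, of size $n^{-1/2}$ times the square root of a tail probability, and
the tail is Gaussian. Integrating in $t$ gives $B_\mu$.

\begin{remark}[The original statement]\label{rem:printed}
Under the same assumption, the bound printed in the April 2024 text of
\citet{alaya} is
\begin{equation}\label{eq:printed}
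\frac{\sigma^{1/4}\,\Xi_\mu}{\sqrt n}+\Upsilon\,\frac{\log n}{n},
\end{equation}
where $\Upsilon$ stands for a multiple of a moment bound. That is, their constant
has $\sigma^{p-1/4}$ in place of $\sigma^{p-1/2}$. For $\sigma\ge1/8$,
Proposition~\ref{prop:main} gives \eqref{eq:printed} as printed, with any
$\Upsilon\ge0$. For small $\sigma$, the bound \eqref{eq:printed} is false
(Appendix~\ref{sec:example}). The exponent $p-\frac12$ is the one in the last
display of their proof, and the only one for which both sides scale alike when
$X$ and $\sigma$ are multiplied by a common factor. With this correction,
Proposition~\ref{prop:main} gives their result for all $\sigma>0$.
\end{remark}

\begin{remark}[Variants]\label{rem:variants}
The same proof covers two other settings.

{\it (i)} \citet{alaya} also describe the $T_i$ as independent draws from the
mixture $\mathcal R_\bu\hat\mu_n*\cN_\sigma$. Taken literally, this differs from
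their formula in Definition~\ref{def:double}: it means
$T_i=\bu^\top X_{J_i}+Z_i$, with independent uniform indices $J_i\in\{1,\dots,n\}$.
Proposition~\ref{prop:main} then holds with the constant $\sqrt2B_\mu$, which is
still smaller than $\Xi_\mu$.

{\it (ii)} If we only assume $M_q(\mu)<\infty$ for some $q>2p$, the bound holds
with $B_\mu$ replaced by $2^{p-1/2}\frac{q}{q-2p}\,m^p$, where
$m=M_q(\mu)^{1/q}+M_q(\cN_\sigma)^{1/q}$.
\end{remark}

The two-sample bound follows by the usual triangle inequality argument
\citep{nadjahi}.

\begin{corollary}\label{cor:two}
If $\mu$ and $\nu$ both satisfy the assumption of Proposition~\ref{prop:main}, then
\[
\big(\E\big|\hatgssw(\hat\mu_n,\hat\nu_n)-\gssw(\mu,\nu)\big|^p\big)^{1/p}
\le\big(B_\mu^{1/p}+B_\nu^{1/p}\big)\,n^{-1/(2p)} .
\]
In particular, each of $\E[\hatgssw^p(\hat\mu_n,\hat\nu_n)]$ and $\gssw^p(\mu,\nu)$
is at most $3^{p-1}$ times the other, plus $3^{p-1}(B_\mu+B_\nu)/\sqrt n$.
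\end{corollary}
The last assertion is the form in which \citet{alaya} state their two-sample result.

\section{Conclusion}\label{sec:conclu}

The double empirical distribution is an ordinary empirical measure on the line,
and its sample complexity reduces to a binomial variance. The Gaussian form of the
noise enters only through its tail, so Remark~\ref{rem:variants}{\it (ii)} applies
equally to any independent noise with a finite $q$-th moment, such as Laplace
noise. The order $n^{-1/2}$ is optimal for $p=1$ (Appendix~\ref{sec:example}). We
make no claim of optimality for $p>1$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:main}: sample complexity}
\label{sec:mainproof}

Fix $\bu\in\sph$. The pairs $(X_i,Z_i)$ are i.i.d., so the $T_i$ are i.i.d.\ with
law $\mathcal R_\bu\mu*\cN_\sigma$. Let $F$ be the distribution function of this
law and $F_n$ that of $\hhmu$.

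\medskip\noindent{\it\underline{Step 1: Control of the transport cost.}}
The weight $w(t)=p|2t|^{p-1}$ is a nondecreasing function of $|t|$. Its integral
over an interval of length $\ell$ is therefore at least
$\int_{-\ell/2}^{\ell/2}w=\ell^p$. Apply this to the interval between
$F_n^{-1}(v)$ and $F^{-1}(v)$, closed on the left and open on the right. By
\eqref{eq:quantile}, it contains $t$ if and only if exactly one of $v\le F_n(t)$
and $v\le F(t)$ holds. The set of such $v$ has length $|F_n(t)-F(t)|$, so
Tonelli's theorem gives \`Ebralidze's inequality
\begin{equation}\label{eq:transport}
\wass_p^p(\hhmu,\mathcal R_\bu\mu*\cN_\sigma)
\le\int_0^1|F_n^{-1}(v)-F^{-1}(v)|^p\diff v
\le\int_\R w(t)\,|F_n(t)-F(t)|\diff t .
\end{equation}

\medskip\noindent{\it\underline{Step 2: Control of the fluctuations.}}
Since $nF_n(t)$ is binomial with parameters $n$ and $F(t)$,
\begin{equation}\label{eq:variance}
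\E\big[(F_n(t)-F(t))^2\big]=F(t)(1-F(t))/n .
\end{equation}
For $t>0$, the values of $\E|F_n-F|$ at $t$ and at $-t$ thus add up to at most
\[
\sqrt{(1-F(t))/n}+\sqrt{F(-t)/n}\le\sqrt{2\,\Prob[|T_1|\ge t]/n}.
\]
Taking expectations in \eqref{eq:transport}, we get
\begin{equation}\label{eq:master}
\E\big[\wass_p^p(\hhmu,\mathcal R_\bu\mu*\cN_\sigma)\big]
\le\sqrt{\frac2n}\int_0^\infty w(t)\sqrt{\Prob[|T_1|\ge t]}\diff t .
\end{equation}

\medskip\noindent{\it\underline{Step 3: Control of the tail.}}
Let $R=\|X_1\|$ and $r=\max(t-R,0)$, so that $t^2\le2R^2+2r^2$. If $|T_1|\ge t$,
then $|Z_1|\ge r$. Given $X_1$, the latter event has probability at most
$e^{-r^2/(2\sigma^2)}$, because the density $f$ of $Z_1$ satisfies
$f(r+z)\le e^{-r^2/(2\sigma^2)}f(z)$ for $z\ge0$. As $2\sigma^2\le s^2$,
\[
\Prob[|T_1|\ge t]\le\E\big[e^{-r^2/s^2}\big]
\le e^{-t^2/(2s^2)}\,\E\big[e^{R^2/s^2}\big].
\]
The inequality $2y\le1+y^2\le e^{y^2}$, at $y=\xi/s$, gives
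\[
\E\big[e^{R^2/s^2}\big]
=1+\int_0^\infty\frac{2\xi}{s^2}\,e^{\xi^2/s^2}\,\Prob[R>\xi]\diff\xi
\le\frac{s+I_\mu}{s}.
\]
Since $\int_0^\infty w(t)e^{-t^2/(4s^2)}\diff t=\frac12(4s)^p\,\Gamma(1+\frac p2)$,
the right side of \eqref{eq:master} is at most $B_\mu/\sqrt n$. Averaging over
$\bu$ proves the bound.

\medskip\noindent{\it\underline{Comparison of the constants.}}
Squaring the definitions,
\begin{align*}
B_\mu^2&=2^{4p-1}s^{2p-1}\,\Gamma\big(1+\tfrac p2\big)^2\,(s+I_\mu),\\
\Xi_\mu^2&=\frac{2^{5p-5/2}\,\vartheta}{\pi}\,s^{2p-1}\,\Gamma\big(p+\tfrac12\big)
\Big(\sqrt{\frac{4\pi\vartheta^4}{\vartheta^2-2}}\;s+4\vartheta^2I_\mu\Big).
\end{align*}
The last bracket is at least $8(s+I_\mu)$, because $\vartheta^2>2$ and
$\vartheta^4-8(\vartheta^2-2)=(\vartheta^2-4)^2\ge0$. Log-convexity of $\Gamma$
gives $\Gamma(1+\frac p2)^2\le\Gamma(\frac32)\Gamma(p+\frac12)$, and
$\Gamma(\frac32)=\sqrt\pi/2$. Using $\vartheta>\sqrt2$, $p\ge1$ and $\pi^3<32$, we
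conclude that
\[
B_\mu^2/\Xi_\mu^2\le\pi^{3/2}\,2^{-p-3}\le\pi^{3/2}/16<8^{-1/2}.
\]
This completes the proof.\qed

\subsection{Proof of Remark~\ref{rem:printed}: the power of the noise level}
\label{sec:example}

Take $\mu=\delta_0$. Then $I_\mu=0$ and
$\sigma^{1/4}\Xi_\mu=c\,\sigma^{p+1/4}$, where $c$ depends only on $p$ and
$\vartheta$. By Jensen's inequality, $\wass_p$ is at least the distance between
the means, so
\[
\E[\hatgssw^p(\hat\mu_n,\mu)]\ge\E\Big|\frac1n\sum_{i=1}^nZ_i\Big|^p
=M_p(\cN_1)\,\sigma^p\,n^{-p/2}.
\]
Choose $\sigma$ with $c\,\sigma^{1/4}<M_p(\cN_1)$. Then \eqref{eq:printed} fails
at $n=1$. For $p=1$ it also fails for all large $n$, whatever the finite value of
$\Upsilon$.\qed

\medskip
For $p=1$, the same lower bound shows that the order $n^{-1/2}$ cannot be improved.
It also shows that the first term in the decomposition of \citet{alaya} is not
$O(\log n/n)$, as is asserted there: for $\mu=\delta_0$ that term is the whole
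error.

\subsection{Proof of Remark~\ref{rem:variants}: variants}

{\it (i)} Independence of the $T_i$ was used only in \eqref{eq:variance}. Given
the indices, each $T_i$ still has distribution function $F$, and $T_i,T_j$ are
independent unless $J_i=J_j$. Expanding the square and bounding the remaining
covariances by the Cauchy--Schwarz inequality,
\[
\E\big[(F_n(t)-F(t))^2\big]\le\frac{F(t)(1-F(t))}{n^2}\sum_{i,j}\Prob[J_i=J_j]
=\frac{2n-1}{n^2}\,F(t)(1-F(t)).
\]
This costs a factor of at most $\sqrt2$ in \eqref{eq:master}.

{\it (ii)} The inequalities of Minkowski and Markov give
$\Prob[|T_1|\ge t]\le\min(1,(m/t)^q)$. The integral in \eqref{eq:master} is then
at most $2^{p-1}m^p\big(1+\frac{p}{q/2-p}\big)=2^{p-1}\frac{q}{q-2p}\,m^p$.\qed

\subsection{Proof of Corollary~\ref{cor:two}: two samples}

The triangle inequalities for $\wass_p$ and in $L^p(u_d)$ give
\[
\big|\hatgssw(\hat\mu_n,\hat\nu_n)-\gssw(\mu,\nu)\big|
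\le\hatgssw(\hat\mu_n,\mu)+\hatgssw(\hat\nu_n,\nu).
\]
Take $L^p(\Prob)$ norms and apply Proposition~\ref{prop:main}. The last assertion
follows from the triangle inequality in $L^p(\Prob)$ and
$(a+b+c)^p\le3^{p-1}(a^p+b^p+c^p)$.\qed

\end{document}
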